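# Blind at any conditioning: Polynomial-time noise estimation in sparse regression under the null space property alone

Claude

*Autonomous unpublished manuscript*

**Abstract**

The square-root LASSO is called noise-blind because it can be tuned without knowing the noise level, which it estimates along the way. This property depends on the design being well conditioned. If the compatibility constant is small, every fixed regularization parameter can fail, by discarding the signal or by fitting the noise. We ask whether this restriction is inherent in efficient estimation, and we show that it is not. For Gaussian noise, a square-root LASSO with reweighted penalty estimates the noise level in polynomial time, with a relative error that depends on the design only through its kernel. Up to an iterated logarithm, the error is of order $\max\{\rho,s/n\}^{1/4}$, where $\rho$ is the null space constant at sparsity $s$ and $n$ is the sample size. For arbitrary $\rho<1$, we obtain a constant-factor estimate. No restricted eigenvalue, column normalization, or bound on the signal is required. The weights are computed from the design alone by a majorization-minimization scheme.

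**Keywords:** Sparse Regression, Square-root LASSO, Variance Estimation, Null Space Property, Iterative Reweighting, Majorization-Minimization

## 1. Introduction

Most guarantees in sparse regression are stated for a known noise level, which in practice has to be learned from the data. We study this task in the linear model

$$y=X\beta_*+\sigma g,\qquad g\sim\mathcal N(0,I_n),\tag{1}$$

where $X\in\mathbb R^{n\times p}$ is a known design, $\beta_*$ has at most $s$ nonzero entries, and $\sigma>0$ is unknown. The standard tool is the square-root LASSO of Belloni et al. (2011),

$$\hat\beta_\lambda\in\arg\min_{\beta}\ \|y-X\beta\|_2+\lambda\|\beta\|_1,\tag{2}$$

which estimates $\sigma$ by $\|y-X\hat\beta_\lambda\|_2/\sqrt n$. Mayrink Verdun et al. (2024) gave an iteratively reweighted least squares method for (2) that takes the sparsity as input and reaches the noise level at a global linear rate. They assume the robust null space property, a reformulation of the compatibility condition:

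$$\|v_S\|_1\le\rho\|v_{S^c}\|_1+\tau\|Xv\|_2\quad\text{for all }v\in\mathbb R^p,\ |S|\le s.\tag{3}$$

The two constants in (3) have different roles. The constant $\rho$ describes the kernel. We say that $X$ has the *null space property* (NSP) of order $s$ with constant $\rho<1$ if

$$\|v_S\|_1\le\rho\|v_{S^c}\|_1\quad\text{for all }v\in\ker X,\ |S|\le s.\tag{4}$$

Such a constant exists exactly when basis pursuit recovers all $s$-sparse vectors from noiseless data (Foucart and Rauhut, 2013, Chapter 4). The constant $\tau$ describes the conditioning. It can be taken finite whenever (4) holds, but it may be arbitrarily large.

The blindness of (2) rests on $\tau$. To retain the signal, $\lambda$ must be at most of order $1/\tau$, even without noise (Petersen and Jung, 2021, Theorem 3.8). To reject the noise, one takes $\lambda$ of order $\sqrt{\log(p)/n}$ for columns of unit norm. These requirements conflict when $\tau^2\log p\gg n$, and Proposition 10 shows that every $\lambda$ can then fail. In contrast, the oracle inequalities for known $\sigma$ hold for all $\tau$. This leads to our question: *can the noise level be found in polynomial time from the null space property alone, however ill conditioned the design is?*

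**Our contribution:** We answer the question affirmatively. Our main estimator is a weighted form of the quantity "residual plus best $s$-term approximation error", which Mayrink Verdun et al. (2024) use to set their smoothing parameter. With suitable weights, **this quantity measures the noise level with an accuracy that does not depend on $\tau$**. Our results can be summarized as follows.

**Theorem 1** *Fix $\alpha\in(0,1/2]$. There are randomized polynomial-time estimators with input $(X,y,s,\alpha)$ for which the following statements hold in model (1), each with probability at least $1-\alpha$.*

1. *If $X$ has the NSP of order $C_\alpha s\le n$ with any constant $\rho<1$, then*
$$\frac{1-\rho}{C_\alpha}\le\frac{\hat\sigma}{\sigma}\le\frac{C_\alpha}{1-\rho}.$$
2. *If $X$ has the NSP of order $s$ with constant $\rho$, and $\bar\rho:=\max\{\rho,s/n\}\le1/C_\alpha$, then*
$$\Big|\frac{\hat\sigma}{\sigma}-1\Big|\le C\Big(\bar\rho\,\log\frac{\log(e/\bar\rho)}{\alpha}\Big)^{1/4}.$$

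*Here $C$ is an absolute constant and $C_\alpha$ depends only on $\alpha$.*

Let $\kappa$ be the ratio of the largest to the smallest nonzero singular value of $X$. By *polynomial time* we mean a number of steps polynomial in $n$, $p$, $\log\kappa$ and $\log(1/\alpha)$. A step is an elementary real operation, a scalar random draw, or the exact solution of a second-order cone program of polynomial size. For rational $X$, $\log\kappa$ is bounded by a polynomial in the encoding length.

## 2. Calibrating the penalty by iterative reweighting

We may assume that $X$ has rank $n$. Otherwise, we append an orthogonal basis of the complement of its range, with columns of norm $\|X\|$. This only pads $\beta_*$ and the kernel vectors with zeros. By rescaling $\beta_*$, we may also assume $\|X\|=1$.

For weights $w\in(0,\infty)^p$, we define the weighted norm and its head and tail by

$$\|v\|_w=\sum_jw_j|v_j|,\qquad H_k(v)=\max_{|U|\le k}\|v_U\|_w,\qquad T_k(v)=\|v\|_w-H_k(v).$$

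Weighted basis pursuit induces a norm on the data space,

$$N_w(u)=\min\{\|z\|_w:\ Xz=u\}.$$

Let $z_w(u)$ be the minimizer of least Euclidean norm. This map is measurable, odd, and positively homogeneous. We drop the subscript $w$ when it is clear.

Our plan is to measure the noise in the norm $N$. Poor conditioning makes the error of basis pursuit large, but under the NSP that error stays within a constant multiple of the cost $N(\sigma g)$ of the noise itself. There are two obstacles. The cost may be carried by a few columns, in which case the noise resembles a sparse signal. It may also be carried by a few directions of $\mathbb R^n$, in which case it does not concentrate.

To handle both, we tilt the standard Gaussian measure $\gamma$:

$$\pi_w(du)=e^{\Phi(w)-N_w(u)}\gamma(du),\qquad \Phi(w)=-\log\mathbb E\,e^{-N_w(g)}\ge0.$$

The tilt shrinks the most expensive directions, so that they do not hide the others. Let $a_j(w)=\mathbb E_{\pi_w}|z_w(u)_j|$. Then $w_ja_j(w)$ is the share of column $j$ in the average cost $D=\mathbb E_{\pi_w}N_w(u)$.

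**Definition 2** *The weights $w$ are $(m,d)$-balanced if*

*i. at most $m$ of them are smaller than $\|w\|_\infty$;*

*ii. $w_ja_j(w)\le2d/m$ for all $j$;*

*iii. $d/2\le D\le2d$.*

The first condition allows the NSP to pass to the weighted norm. The second spreads the cost over many columns. In the third, $d$ plays the role of an effective sample size.

Set $\eta=d/m$, and let $w_{(1)}\le\dots\le w_{(p)}$ be the sorted weights. We find balanced weights by decreasing the potential

$$\Psi(w)=\Phi(w)-\eta\sum_{i\le m}\log w_{(i)}.$$

It has a simple majorizer.

**Lemma 3** *For all positive $w,w'$, we have $\Phi(w')\le\Phi(w)+\sum_ja_j(w)(w'_j-w_j)$.*

Replacing $\Phi$ by this bound leads to Algorithm 1, which never looks at $y$.

---

**Algorithm 1** Balancing the penalty

**Input:** Design $X$, an integer $m\le n$, and $d\in[1/8,m/2]$.

Set $\eta=d/m$ and $w^0_j=1/(p\kappa)$ for all $j$. For $k=0,1,2,\dots$:

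1. By sampling from $\pi_{w^k}$, compute $\hat a$ with
$$0<w^k_j\big(\hat a_j-a_j(w^k)\big)\le\eta/(20p)\quad\text{for all }j.\tag{5}$$
2. If $\max_jw_j^k\hat a_j\le2\eta$ and $3d/5\le\sum_jw_j^k\hat a_j\le2d$, **return** $w^k$.
3. Let $\delta$ be the largest solution of $\sum_j\min\{\hat a_j/\delta,1\}=m$, and set
$$w_j^{k+1}=\eta/\max\{\hat a_j,\delta\}.$$

---

**Theorem 4** *If (5) holds at every iteration, Algorithm 1 returns $(m,d)$-balanced weights after $O(n^2\log(2p\kappa))$ iterations. It can be implemented in polynomial time with failure probability at most $\alpha$.*

The NSP is not needed here. Both statements are proved in Appendix A.

## 3. Related works

**Pivotal estimators.** For columns of unit norm, the estimator (2) has relative error $O(\tau^2\log(p)/n+n^{-1/2})$ for $\sigma$, provided the first term is small (Sun and Zhang, 2012). The refined guarantees of Derumigny (2018) for the square-root LASSO and SLOPE also require a lower bound on a restricted eigenvalue. Where the result of Sun and Zhang applies, it is sharper than ours, does not require $s$, and uses (3) only on the true support. Our results concern designs for which it gives no information.

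**Other estimators of the noise level.** Exhaustive search handles unknown variance for every design when $s\log(p/s)\ll n$, but it is not polynomial; see Giraud et al. (2012). The efficient guarantees of van de Geer and Stucky (2015) and Yu and Bien (2019) need no compatibility constant, but they deteriorate as $\|\beta_*\|_1/\sigma$ grows. In the sequence model with correlated noise, Kotekal and Gao (2023) treat equicorrelation, and Wang et al. (2024) give rates in terms of the Frobenius norm of the correlation matrix. We know of no earlier polynomial-time estimator, even one accurate only up to a constant factor, whose guarantee under (4) is uniform in both the conditioning and the signal.

**Unknown adversarial noise.** Noise-blind recovery is possible with basis pursuit under the quotient property (Wojtaszczyk, 2010; Brugiapaglia and Adcock, 2018), which is an upper bound on the unweighted norm $N$. It is also possible with (2) when a bound on $\tau$ is known (Petersen and Jung, 2021). The level of adversarial noise is not identifiable, since the noise may itself be the image of a sparse vector.

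**Reweighting.** Kelner et al. (2024) rescale the covariates to repair the LASSO for Gaussian designs with low-rank degeneracies. Their regularization parameter depends on $\sigma$. Our update resembles reweighted $\ell_1$ minimization (Candès et al., 2008) and Monte Carlo EM for the Bayesian LASSO (Park and Casella, 2008), with simulated noise in place of data. Equalizing the shares of coordinates by a change of weights goes back to Lewis (1978).

## 4. Noise estimation with an arbitrary null space constant

Our first estimator is the tail of the weighted basis pursuit solution. It applies whenever basis pursuit succeeds on noiseless data at a constant multiple of the sparsity.

**Theorem 5** *For every $\alpha\in(0,1/2]$ there are an integer $M$ and a constant $K$, depending only on $\alpha$, with the following property. Let $Ms\le n$, and let $X$ have the NSP of order $2Ms$ with constant $\rho<1$. Run Algorithm 1 with $m=Ms$ and $d=1/8$, and set $\hat\sigma=T_s(z_w(y))$. Then, with probability at least $1-\alpha$,*

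$$\frac{1-\rho}{K}\le\frac{\hat\sigma}{\sigma}\le\frac{K}{1-\rho}.$$

The proof is in Appendix C. This estimator removes only the first obstacle from Section 2. If one direction dominates $N$, it is about as informative as a single observation of pure noise.

## 5. Consistent noise estimation with a small null space constant

To obtain concentration, we take $d$ large and cap the cost of every direction by a square-root loss:

$$f(x,b)=\sqrt d\,\|x-Xb\|_2+\|b\|_w,\qquad V(x)=\min_bf(x,b).$$

Let $\zeta(x)$ be the minimizer of least Euclidean norm. We draw an independent $g_0\sim\gamma$ and set

$$\hat\sigma_M=\frac{\sqrt d\,\|y-X\zeta(y)\|_2+T_s(\zeta(y))}{V(g_0)},\tag{6}$$

where the integer $M$ determines $w$ and $d$ as in the next theorem. This is our main result, and it is proved in Appendix D.

**Theorem 6** *Let $\alpha\in(0,1/2]$ and $L=\log(6/\alpha)$, and let $M$ be an integer with $C_0L\le M\le n/s$. Assume that $X$ has the NSP of order $s$ with constant $\rho\le1/(2M)$. Run Algorithm 1 with $m=Ms$ and $d=\sqrt{ML}$. Then, with probability at least $1-\alpha$,*

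$$|\hat\sigma_M/\sigma-1|\le C_1(L/M)^{1/4}.$$

*One may take $C_0=324^2$ and $C_1=2\cdot10^5$.*

We have not optimized the constants. The central step is Lemma 13, which shows that balanced weights turn the kernel condition (4) into a weighted form of (3) in which *both* constants are small.

The choice of $M$ uses a bound on $\rho$. The method of Lepski (1991) removes this requirement. For $1\le i\le\log_2(n/s)$, set

$$M_i=2^i,\qquad\alpha_i=\frac{\alpha}{2i^2},\qquad\epsilon_i=C_1\Big(\frac{\log(6/\alpha_i)}{M_i}\Big)^{1/4}.$$

For each $i$ with $\epsilon_i\le1/2$, compute $\hat\sigma_{M_i}$ at level $\alpha_i$ and form the interval $I_i=[\hat\sigma_{M_i}/(1+\epsilon_i),\,\hat\sigma_{M_i}/(1-\epsilon_i)]$. Intersect these intervals in increasing order of $i$, and let $\hat\sigma$ be the midpoint of the last nonempty intersection.

**Theorem 7** *There are absolute constants $c,C>0$ with the following property. Let $X$ have the NSP of order $s\le n$ with constant $\rho$, and put $\bar\rho=\max\{\rho,s/n\}$ and $\bar L=\log(\alpha^{-1}\log(e/\bar\rho))$. If $\bar\rho\bar L\le c$, then $|\hat\sigma/\sigma-1|\le C(\bar\rho\bar L)^{1/4}$ with probability at least $1-\alpha$.*

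Theorems 4, 5 and 7 together give Theorem 1.

## 6. Consequences for noise-blind regression

Multiplying the design on the left by an invertible matrix does not change its kernel. Our guarantees therefore extend to correlated noise.

**Corollary 8** *Let $y=G\beta_*+\sigma\Sigma^{1/2}g$ with known $G$ and known $\Sigma\succ0$. If $G$ satisfies the assumptions of Theorem 5 or Theorem 7, the corresponding estimator applied to $(\Sigma^{-1/2}G,\Sigma^{-1/2}y)$ satisfies the same bound, for every $\Sigma$.*

For $G=I$, the error tends to zero uniformly in $\Sigma$ whenever $s/n\to0$. For a standard Gaussian $G$, it does so whenever $s\log(ep/s)/n\to0$, because then $\rho\to0$ in probability (Petersen and Jung, 2021, Theorem 4.2). The matrix $\Sigma$ may even depend on $G$.

The estimates can also be inserted into procedures designed for known variance. As an example, we combine the Dantzig selector (Candès and Tao, 2007) with a constraint on the residual. Put $r_1=\sqrt{2\log(4p/\alpha)}$ and $r_2=\sqrt n+\sqrt{2\log(2/\alpha)}$. Given a statistic $\bar\sigma$, let

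$$\hat\beta\in\arg\min\big\{\|\beta\|_1:\ \|X^T(y-X\beta)\|_\infty\le\bar\sigma r_1,\ \|y-X\beta\|_2\le\bar\sigma r_2\big\}.$$

**Corollary 9** *Let the columns of $X$ have norm at most one, and let the support $S$ of $\beta_*$ satisfy $\|v_S\|_1\le\frac12\|v_{S^c}\|_1+\tau_S\|Xv\|_2$ for all $v$. If $\sigma\le\bar\sigma\le K'\sigma$ with probability at least $1-\alpha$, then, with probability at least $1-2\alpha$,*

$$\|X(\hat\beta-\beta_*)\|_2\le2K'\sigma\min\{4\tau_Sr_1,\ r_2\},\qquad\|\hat\beta-\beta_*\|_1\le4\tau_S\|X(\hat\beta-\beta_*)\|_2.$$

When the error in Theorem 7 is at most $1/2$, we may take $\bar\sigma=2\hat\sigma$ and $K'=3$. Under Theorem 5 with $\rho\le1/2$, we may take $\bar\sigma=2K\hat\sigma$ and $K'=4K^2$. Up to the factor $K'$, these are the known-variance bounds, and they hold for every value of the unknown $\tau_S$. No fixed tuning of (2) achieves this.

**Proposition 10** *For every $n\ge3$ there is an invertible $X\in\mathbb R^{n\times n}$ with unit columns, so that $\rho=0$, for which the following holds.*

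*i. If $\lambda>1/n$, there are $2$-sparse signals with $\|X\beta_*\|_2/\sigma\to\infty$ along which $\mathbb P(\hat\beta_\lambda=0)\to1$.*

*ii. If $\lambda\le1/n$ and $\beta_*=0$, then $\mathbb E\|y-X\hat\beta_\lambda\|_2\le3\sigma$.*

In the first case, both the prediction error and the noise estimate are unbounded. In the second, almost all of the noise is fitted, and $\sigma$ is underestimated by a factor of order at least $\sqrt n$.

## 7. Conclusion

Under the null space property, poor conditioning does not prevent efficient estimation of the noise level. It enters only the running time, through $\log\kappa$. The result is theoretical: the constants are large, and Algorithm 1 calls a general log-concave sampler.

We do not know whether the exponent $1/4$ can be improved in polynomial time, or whether consistency is possible for a fixed $\rho<1$. It also remains open whether the input $s$ can be dropped, and whether it suffices to assume (4) on the true support.

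## Appendix A. Proofs for Section 2

We begin with two moments of the tilted measure.

**Lemma 11** *For all weights, $\mathbb E_\pi\|u\|_2^2=n-D$ and $\mathbb E_\pi N(u)^2\le n(n+1)$.*

**Proof:** By a change of variables, $\int N(u)^r\exp(-t^2\|u\|_2^2/2-tN(u))\,du$ is proportional to $t^{-n-r}$. Differentiating at $t=1$ gives

$$\mathbb E_\pi\big[N^r(\|u\|_2^2+N)\big]=(n+r)\,\mathbb E_\pi N^r.$$

The case $r=0$ gives the first claim and $D\le n$. The case $r=1$ then gives the second. □

**Proof of Lemma 3:** Since $z_w(u)$ is feasible for any weights,

$$N_{w'}(u)\le N_w(u)+\sum_j(w_j'-w_j)|z_w(u)_j|.$$

Hence $e^{\Phi(w)-\Phi(w')}\ge\mathbb E_{\pi_w}\exp\big(-\sum_j(w_j'-w_j)|z_w(u)_j|\big)$, and Jensen's inequality concludes the proof. □

**Proof of Theorem 4:** In the first two parts, we assume (5).

**Part I: Each update decreases the potential.** Write $w=w^k$, $w'=w^{k+1}$ and $q_j=\min\{\hat a_j/\delta,1\}\in(0,1]$, so that $\sum_jq_j=m$. Fewer than $m$ indices satisfy $\hat a_j>\delta$. Indeed, $m$ such indices would force $p=m$, and then $\delta$ would not be the largest solution. All other indices have $w'_j=\eta/\delta$. Thus every iterate satisfies condition i of Definition 2 and $w_{(m)}=\|w\|_\infty$. By (5), the stopping test implies conditions ii and iii.

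Since $q\in[0,1]^p$ sums to $m$, we have $\sum_{i\le m}\log w_{(i)}\le\sum_jq_j\log w_j$. For $w'$ this is an equality, because $q_j=1$ whenever $w'_j<\eta/\delta$. Put $\mu_j=w_j\hat a_j$, $\mu_j'=w_j'\hat a_j=\eta q_j$ and $\varphi(t)=t-1-\log t\ge0$. Lemma 3 and (5) yield

$$\Psi(w)-\Psi(w')\ge\sum_j\mu_j'\,\varphi(\mu_j/\mu_j')-\frac\eta{20}.$$

Suppose that the stopping test fails. If some $\mu_j>2\eta$, the sum is at least $\eta\varphi(2)$, since $\mu_j'\le\eta$ and $x\mapsto x\varphi(\mu_j/x)$ decreases on $(0,\mu_j]$. Otherwise, $\sum_j\mu_j/d\notin[3/5,2]$. As $\sum_j\mu'_j=d$, Jensen's inequality bounds the sum from below by $d\min\{\varphi(3/5),\varphi(2)\}\ge d/10$. In both cases, $\Psi$ decreases by at least $\eta/20$.

**Part II: The potential is bounded from below.** The linear program defining $N$ has a basic optimal solution. Therefore

$$e^{-N(g)}\le\sum_B\exp\Big(-\sum_{j\in B}w_j|(X_B^{-1}g)_j|\Big),$$

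where the sum runs over the at most $p^n$ invertible $n\times n$ column submatrices $X_B$. In each exponent, keep only the $l$ indices with $w_j\ge1$. Since $\|X_B\|\le1$, the corresponding Gaussian vector has covariance at least the identity, so its density is at most $(2\pi)^{-l/2}\le2^{-l}$. The expectation of each term is thus at most $\prod_{j\in B}\min\{1,1/w_j\}$. It follows that

$$\Phi(w)\ge\sum_{i\le n}\max\{\log w_{(i)},0\}-n\log p.$$

Because $m\le n$ and $\eta\le1/2$, we obtain

$$\Psi(w)\ge\eta\sum_{i\le m}|\log w_{(i)}|-n\log p.$$

The pseudoinverse of $X$ gives $N_w(u)\le\sqrt p\,\kappa\|w\|_\infty\|u\|_2$. Hence $\Phi(w^0)\le\mathbb EN_{w^0}(g)\le1$ and $\Psi(w^0)\le1+d\log(p\kappa)$. Since $1/\eta\le8n$, both the number of iterations and all values $|\log w_j^k|$ are $O(n^2\log(2p\kappa))$.

**Part III: Implementing (5).** We use the following special case of the rounding and sampling algorithms of Lovász and Vempala (2006). Let $N\le b\|\cdot\|_2$ be a norm given by an evaluation oracle. Then the density proportional to $\exp(-\|u\|_2^2/2-N(u))$ can be sampled within total variation distance $\epsilon$ in time polynomial in $n$, $\log(2+b)$ and $\log(1/\epsilon)$. By Part II, $\log(2+b)$ is polynomially bounded in our setting.

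By Lemma 11, the variables $w_j|z(u)_j|$ have second moment at most $n(n+1)$. A median of means over polynomially many samples therefore estimates their expectations within $\eta/(60p)$, with logarithmic dependence on the failure probability. Adding $\eta/(30p)$ to each estimate and dividing by $w_j$ gives (5). A union bound over coordinates, samples and iterations completes the proof. The run is aborted if it exceeds the resulting time bound. □

## Appendix B. Comparing the tilted measure with the noise

The dual unit ball of $N$ is the polytope $P=\{\theta:\ |(X^T\theta)_j|\le w_j\text{ for all }j\}$. The next lemma transfers information from $\pi$ to $\gamma$.

**Lemma 12** *For all weights, the following statements hold.*

*i. $D\le\mathbb EN(g)$, and there is a coupling of $g\sim\gamma$ and $u\sim\pi$ with $\mathbb E\|g-u\|_2^2=D$.*

*ii. $\mathbb E\operatorname{dist}(g,P)^2\le n-D$.*

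**Proof:** By Hargé (2004), a probability measure $\pi$ with an even log-concave density with respect to $\gamma$ satisfies $\mathbb E_\pi\psi\le\mathbb E_\gamma\psi$ for all convex $\psi$. Taking $\psi=N$ gives $D\le\mathbb EN(g)$. By Strassen (1965), this convex ordering also yields a coupling with $\mathbb E[g\mid u]=u$. For that coupling, Lemma 11 gives $\mathbb E\|g-u\|_2^2=n-\mathbb E\|u\|_2^2=D$.

For ii, we use a synchronous coupling of two diffusions. Let

$$N^\epsilon(u)=\max_{\theta\in P}\ \langle\theta,u\rangle-\epsilon\|\theta\|_2^2/2.$$

Its gradient is Lipschitz and takes values in $P$, and $N^\epsilon\to N$ uniformly as $\epsilon\to0$. Let $\pi^\epsilon\propto e^{-N^\epsilon}\gamma$, start from $x_0=u_0\sim\pi^\epsilon$, and solve

$$du_t=-\big(u_t+\nabla N^\epsilon(u_t)\big)dt+\sqrt2\,dW_t,\qquad dx_t=-x_t\,dt+\sqrt2\,dW_t$$

with the same Brownian motion. Then $u_t\sim\pi^\epsilon$ for all $t$. Since $P$ is convex, closed and contains zero,

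$$x_t-u_t=\int_0^te^{-(t-r)}\nabla N^\epsilon(u_r)\,dr\in P.$$

Hence $\mathbb E\operatorname{dist}(x_t,P)^2\le\mathbb E_{\pi^\epsilon}\|u\|_2^2$. The vector $x_t$ has the law of $e^{-t}u_0+\sqrt{1-e^{-2t}}\,g$ with $g$ independent of $u_0$. Letting $t\to\infty$ and then $\epsilon\to0$, we conclude by Lemma 11. □

We will also use standard Gaussian concentration (Ledoux, 2001). An $R$-Lipschitz function $\psi$ of $g$ has variance at most $R^2$ and satisfies $\mathbb Ee^{t(\psi-\mathbb E\psi)}\le e^{t^2R^2/2}$. Moreover, if $\gamma(A)\ge1/2$, then with probability at least $1-e^{-t^2/2}$ some point of $A$ is within distance $t$ of $g$.

The weights are independent of the noise. In the next two appendices, we condition on them and write $\bar w=\|w\|_\infty$ and $J=\{j:w_j<\bar w\}$.

## Appendix C. Proofs for Section 4

**Proof of Theorem 5:** Let $M\ge2$, and let $w$ be $(Ms,1/8)$-balanced.

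**Part I: Reduction to pure noise.** For $v\in\ker X$ and $|U|\le Ms$, the NSP on $U\cup J$ gives

$$\|v_U\|_w\le\bar w\|v_{U\cup J}\|_1\le\rho\bar w\|v_{(U\cup J)^c}\|_1\le\rho\|v_{U^c}\|_w.$$

For any $b$, we apply this to $v=z(Xb)-b$. The triangle inequality yields

$$\|b\|_w\ge N(Xb)\ge\|b_U\|_w-\|b_{U^c}\|_w+(1-\rho)\|v_{U^c}\|_w.\tag{7}$$

Thus $(1-\rho)\|v_{U^c}\|_w\le2\|b_{U^c}\|_w$, and so $T_k(z(Xb))\le\frac3{1-\rho}T_k(b)$ for all $k\le Ms$. We use this with $b=z(y)-\beta_*$ and $k=2s$, and then with $b=\beta_*+\sigma z(g)$ and $k=s$. This gives

$$\frac{1-\rho}{3}\,T_{2s}(z(g))\le\frac{\hat\sigma}\sigma\le\frac3{1-\rho}\,N(g).\tag{8}$$

**Part II: The size of $N(g)$.** Let $R=\max_{\theta\in P}\|\theta\|_2$, which is the Lipschitz constant of $N$. For a maximizer $\theta$, we have $N(g)\ge|\langle\theta,g\rangle|$. Lemma 12 and $D\le1/4$ then give

$$R\sqrt{2/\pi}\le\mathbb EN(g)\le D+R\sqrt D\le1/4+R/2.$$

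Hence $R\le1$ and $1/16\le D\le\mathbb EN(g)\le1$. For $t\le1/32$, the probability of $N(g)\le t$ is at most $t/R$, by considering $\langle\theta,g\rangle$. It is also at most $1024R^2$, by Chebyshev's inequality. A weighted geometric mean of the two bounds gives

$$\mathbb P(N(g)\le t)\le11\,t^{2/3}.\tag{9}$$

Next, fix a set $U$ with $|U|\le2s$, and put $\psi(u)=\|z(u)_U\|_w\le N(u)$. Since $e^{-N}\gamma\le\pi$, the Cauchy–Schwarz inequality and Definition 2 yield

$$\mathbb E\psi(g)\le(\mathbb E_\pi\psi)^{1/2}\big(\mathbb Ee^{2N(g)}\big)^{1/2}\le\frac{e^2}{\sqrt{2M}}\le\frac6{\sqrt M}.\tag{10}$$

**Part III: Noise is not compressible.** We compare two rates of growth, as in the theory of type in Banach spaces. The norms of compressible vectors with nearly disjoint supports add up, whereas the norm of a sum of $r$ independent Gaussian vectors grows like $\sqrt r$.

Let $\Delta(u)=H_{2s}(z(u))-T_{2s}(z(u))$, which is an even function. Take independent $g_1,\dots,g_r\sim\gamma$ with $r=\lfloor M^{1/3}\rfloor$. Put $z_l=z(g_l)$ and $\xi_l=\mathbf 1\{\Delta(g_l)>0\}$, and let $U_l$ attain $H_{2s}(z_l)$. For $b=\sum_l\xi_lz_l$ and $U=\bigcup_lU_l$, we claim that

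$$\|b_U\|_w-\|b_{U^c}\|_w\ge\sum_l\xi_l\Delta(g_l)-2\sum_{l\ne l'}\|(z_{l'})_{U_l}\|_w.$$

This holds coordinatewise. For $j\notin U$, use $|b_j|\le\sum_l\xi_l|z_{l,j}|$. For $j\in U_l$, use $|b_j|\ge\sum_{l'}\xi_{l'}|z_{l',j}|-2\sum_{l'\ne l}|z_{l',j}|$.

Since $|U|\le Ms$, inequality (7) bounds the left-hand side by $N(\sum_l\xi_lg_l)$. We have $\xi_lg_l=(g_l+g_l')/2$, where the vectors $g_l'=(2\xi_l-1)g_l$ are again independent standard Gaussians because $\Delta$ is even. Therefore $\mathbb EN(\sum_l\xi_lg_l)\le\sqrt r$. Applying (10) to the cross terms by independence, we get

$$\mathbb E\max\{\Delta(g),0\}\le r^{-1/2}+12r/\sqrt M\le14M^{-1/6}.$$

As $T_{2s}(z(g))=(N(g)-\Delta(g))/2$, this bound and (9) give

$$\mathbb P\big(T_{2s}(z(g))\le t/4\big)\le11\,t^{2/3}+28M^{-1/6}/t.$$

For $t=(\alpha/44)^{3/2}$ and $M=\lceil(112/(\alpha t))^6\rceil$, the right-hand side is at most $\alpha/2$. Also, $N(g)\le1+\sqrt{2\log(4/\alpha)}$ with probability at least $1-\alpha/4$. We allow Algorithm 1 a failure probability of $\alpha/4$ and conclude by (8). □

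## Appendix D. Proofs for Section 5

In the following three lemmas, $X$ has the NSP of order $s$ with $\rho\le1/(2M)$, the weights are $(Ms,d)$-balanced, and

$$d\ge16,\qquad\vartheta:=81d/M\le1/4.$$

**Lemma 13 (Balancing gives robustness)** *For all $v\in\mathbb R^p$, we have $H_s(v)\le\vartheta(\|v\|_w+\|Xv\|_2)$.*

**Proof:** Fix $|S|\le s$, and first let $x\in\ker X$. The set $J$ is a union of $M$ sets of size at most $s$, so $\|x_J\|_1\le M\rho\|x\|_1\le\|x\|_1/2$. Thus $\|x\|_w\ge\bar w\|x\|_1/2$, and

$$\|x_S\|_w\le\bar w\rho\|x\|_1\le\|x\|_w/M.\tag{11}$$

Now let $v\ne0$ be arbitrary. Normalize it so that $\|v\|_w+\|Xv\|_2=1/2$, and put $h=Xv$. Since $\pi$ is centered, the Kullback–Leibler divergence of $\pi$ from its translate by $-h$ equals

$$\tfrac12\|h\|_2^2+\mathbb E_\pi[N(u+h)-N(u)]\le\tfrac12\|h\|_2^2+\|v\|_w\le\tfrac12.$$

By Pinsker's inequality, the laws of $u$ and $u+h$ are within total variation distance $1/2$.

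Let $\psi(u)=\|z(u)_S\|_w+N(u)/M$. Definition 2 gives $\mathbb E_\pi\psi\le4d/M$. Hence $\psi(u)\le20d/M$ with probability at least $4/5$, and $\psi(u+h)\le20d/M$ with probability at least $3/10$. Some $u$ satisfies both inequalities. We apply (11) to the kernel vector $x=v+z(u)-z(u+h)$ and obtain

$$\|v_S\|_w\le\frac{\|v\|_w}M+\psi(u)+\psi(u+h)\le\frac{1/2+40d}{M}\le\frac\vartheta2.\qquad\square$$

Splitting a set into blocks of size $s$ gives

$$H_{\ell s}(v)\le\ell\vartheta f(0,v)\quad\text{for all integers }\ell\ge1.\tag{12}$$

We will combine (12) with the triangle inequality for $f$, which is a norm on $\mathbb R^n\times\mathbb R^p$. Note also that $V$ is $\sqrt d$-Lipschitz.

**Lemma 14 (The objective on pure noise)** *The mean $F=\mathbb EV(g)$ satisfies $d/6\le F\le4d$.*

**Proof:** Under the coupling of Lemma 12,

$$F\le\mathbb Ef(g,z(u))\le\sqrt{dD}+D\le4d.\tag{13}$$

For the lower bound, observe that $\langle\theta,g\rangle\le V(g)$ whenever $\theta\in P$ and $\|\theta\|_2\le\sqrt d$. If instead $\theta\in P$ has norm $t\sqrt d$ with $t>1$, applying this to $\theta/t$ gives

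$$\langle\theta,g\rangle-\|\theta\|_2^2/2\le tV(g)-t^2d/2\le V(g)^2/(2d).$$

Combining both cases, we find

$$\frac{\|g\|_2^2-\operatorname{dist}(g,P)^2}2=\max_{\theta\in P}\Big(\langle\theta,g\rangle-\frac{\|\theta\|_2^2}2\Big)\le V(g)+\frac{V(g)^2}{2d}.$$

By Lemma 12, the left-hand side has expectation at least $D/2\ge d/4$. Since $\operatorname{Var}V(g)\le d$, we get $d/4\le F+F^2/(2d)+1/2$. For $d\ge16$, this rules out $F<d/6$. □

**Lemma 15 (The fit to pure noise has a small head)** *We have $\mathbb EH_s(\zeta(g))\le84\sqrt\vartheta\,d$.*

**Proof:** Let $U$ be a fixed set with $|U|\le\ell s$. Under the coupling of Lemma 12, we have $f(0,\zeta(g)-z(u))\le V(g)+f(g,z(u))$. By (12), (13) and Definition 2,

$$\mathbb E\|\zeta(g)_U\|_w\le\mathbb E_\pi\|z(u)_U\|_w+8\ell\vartheta d\le\frac{2\ell d}M+8\ell\vartheta d\le9\ell\vartheta d.\tag{14}$$

To treat sets that depend on $g$, put $h(\ell)=\mathbb EH_{\ell s}(\zeta(g))\le4d$. Let $g_1,g_2\sim\gamma$ be independent, let $g_3=(g_1+g_2)/\sqrt2$, and write $\zeta_i=\zeta(g_i)$. For $i=1,2$, let $U_i$ attain $H_{\ell s}(\zeta_i)$. A coordinatewise comparison shows that

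$$\|(\zeta_1+\zeta_2)_{U_1\cup U_2}\|_w\ge H_{\ell s}(\zeta_1)+H_{\ell s}(\zeta_2)-\|(\zeta_2)_{U_1}\|_w-\|(\zeta_1)_{U_2}\|_w,$$

where the indices in $U_1\cap U_2$ contribute zero on the right. By independence and (14), the right-hand side has expectation at least $2h(\ell)-18\ell\vartheta d$.

On the other hand, $\mathbb Ef(0,\zeta_1+\zeta_2-\sqrt2\zeta_3)\le(2+\sqrt2)F\le14d$. By (12), the left-hand side has expectation at most $\sqrt2\,h(2\ell)+28\ell\vartheta d$. Therefore

$$h(\ell)\le h(2\ell)/\sqrt2+23\ell\vartheta d.$$

Iterating $i$ times gives $h(1)\le4d\,2^{-i/2}+56\vartheta d\,2^{i/2}$. It remains to choose $i$ with $1/\vartheta\le2^i<2/\vartheta$. □

**Proof of Theorem 6:** The assumption $M\ge324^2L$ gives $\vartheta=81\sqrt{L/M}\le1/4$ and $324L\le d\le m/2$. We run Algorithm 1 with failure probability $\alpha/6$. If it succeeds, the three lemmas apply. By homogeneity, we may take $\sigma=1$.

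**Part I: Removing the signal.** Let $b=\zeta(y)-\beta_*$ and $E=f(g,b)\ge V(g)$. Since $\beta_*$ is $s$-sparse,

$$\|\zeta(y)\|_w\ge\|\beta_*\|_w+\|b\|_w-2H_s(b).$$

Comparing $\zeta(y)$ with $\beta_*+\zeta(g)$ gives $V(y)\le V(g)+\|\beta_*\|_w$. Together, these inequalities yield $E\le V(g)+2H_s(b)$. By (12),

$$H_s(b)\le H_s(\zeta(g))+\vartheta\big(E+V(g)\big)\le H_s(\zeta(g))+2\vartheta V(g)+2\vartheta H_s(b),$$

and thus $H_s(b)\le2H_s(\zeta(g))+4\vartheta V(g)$.

Let $\hat V$ be the numerator in (6). Since $\|b\|_w-2H_s(b)\le T_s(\zeta(y))\le\|b\|_w$, we have $E-2H_s(b)\le\hat V\le E$. Consequently,

$$|\hat V-V(g)|\le2H_s(b)\le4H_s(\zeta(g))+8\vartheta V(g).\tag{15}$$

**Part II: Bounding the head with high probability.** By Lemmas 14 and 15 and Markov's inequality, the set

$$A=\{x:\ H_s(\zeta(x))\le336\sqrt\vartheta\,d,\ V(x)\le16d\}$$

has Gaussian measure at least $1/2$. With probability at least $1-e^{-d/2}\ge1-\alpha/6$, some $x\in A$ satisfies $\|g-x\|_2\le\sqrt d$. In that event, $V(g)\le17d$ and

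$$f(0,\zeta(g)-\zeta(x))\le V(g)+V(x)+d\le34d.$$

By (12), we get $H_s(\zeta(g))\le336\sqrt\vartheta\,d+34\vartheta d$. Since $\vartheta\le\sqrt\vartheta/2$, inequality (15) becomes $|\hat V-V(g)|\le1480\sqrt\vartheta\,d$.

**Part III: Concentration.** With probability at least $1-4e^{-L}=1-2\alpha/3$, both $V(g)$ and $V(g_0)$ are within $\sqrt{2Ld}\le d/12$ of $F$. In particular, $V(g_0)\ge d/12$. Altogether, with probability at least $1-\alpha$,

$$|\hat\sigma_M-1|\le12\Big(1480\sqrt\vartheta+2\sqrt{2L/d}\Big)\le2\cdot10^5\,(L/M)^{1/4}.\qquad\square$$

**Proof of Theorem 7:** Let $i^*$ be the largest index with $M_{i^*}\le1/(2\bar\rho)$. Then $M_{i^*}>1/(4\bar\rho)$ and $\log(6/\alpha_{i^*})=O(\bar L)$, so $\epsilon_{i^*}=O((\bar\rho\bar L)^{1/4})$. If $c$ is small enough, $i^*$ exists and $\epsilon_{i^*}\le1/2$.

Every $i\le i^*$ with $\epsilon_i\le1/2$ satisfies the assumptions of Theorem 6. Since $\sum_i\alpha_i\le\alpha$, all the corresponding intervals contain $\sigma$ with probability at least $1-\alpha$. In that event, both $\sigma$ and $\hat\sigma$ lie in $I_{i^*}$, and so $|\hat\sigma/\sigma-1|\le4\epsilon_{i^*}$. □

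## Appendix E. Proofs for Section 6

**Proof of Corollary 8:** The transformed data follow (1) with $X=\Sigma^{-1/2}G$, and $\ker X=\ker G$. □

**Proof of Corollary 9:** The argument is standard. With probability at least $1-2\alpha$, we have $\|X^Tg\|_\infty\le r_1$, $\|g\|_2\le r_2$ and $\sigma\le\bar\sigma\le K'\sigma$. Then $\beta_*$ is feasible, so $b=\hat\beta-\beta_*$ satisfies $\|b_{S^c}\|_1\le\|b_S\|_1$. The assumption on $S$ gives $\|b\|_1\le4\tau_S\|Xb\|_2$. Finally, the two constraints yield

$$\|Xb\|_2\le2\bar\sigma r_2\qquad\text{and}\qquad\|Xb\|_2^2\le2\bar\sigma r_1\|b\|_1\le8\bar\sigma r_1\tau_S\|Xb\|_2.\qquad\square$$

**Proof of Proposition 10:** Let $e_1,\dots,e_n$ be the standard basis. Take $\sqrt{1-n^{-2}}\,e_1\pm n^{-1}e_2$ as the first two columns and $e_3,\dots,e_n$ as the others.

For i, let $\beta_*=t(e_1-e_2)$, so that $X\beta_*=(2t/n)e_2$. As $t\to\infty$ with $\sigma$ fixed, $\|X^Ty\|_\infty/\|y\|_2\to1/n<\lambda$ almost surely. Whenever this ratio is below $\lambda$, zero is the unique minimizer of (2).

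For ii, comparing $\hat\beta_\lambda$ with $(0,0,y_3,\dots,y_n)$ gives

$$\|y-X\hat\beta_\lambda\|_2\le|y_1|+|y_2|+\|y\|_1/n.$$

The right-hand side has expectation at most $3\sigma$. □
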